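# A Short Proof of Accelerated Accuracy in the Simulation of Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of Fishman's theorem on the simulation of $k$ parallel tours of a Markov chain by rotation sampling. For a fixed finite irreducible chain with rewards on its transitions, the theorem bounds the mean cost by $O(\ln k)$ and the variance of the sample mean reward by $O((\ln k/k)^2)$. The new proof has two steps. One bounds the longest tour without using the joint distribution of the tours. The other recenters the rewards so that the errors made on different transitions are uncorrelated.

The proof gives the smaller variance bound $O(\ln k/k^2)$, with explicit constants. When the reward of a tour has positive variance, the lower bound on the relative cost of serial simulation therefore rises from order $k^2/(\ln k)^3$ to order $k^2/(\ln k)^2$. A two-state queueing model attains the new orders along a sequence of values of $k$.

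## Introduction

Replications of a simulation need not be independent for their average to be unbiased, and a well chosen dependence can remove most of the variance. Fishman (1981, 1983a) applies this principle to the tours of a finite Markov chain between visits to a fixed state. His method runs $k$ tours side by side and drives those that share a state with equally spaced random numbers, the *rotation sampling* of Fishman and Huang (1980). His main result, Theorem 6 of the 1981 report, states that independent tours cost at least a constant times $k^2/(\ln k)^3$ as much for the same accuracy. Theorem numbers and comparisons of proofs below refer to that report.

The original argument begins with nearest neighbor chains. It derives the distribution of the transition counts and bounds their unconditional variances by induction (Theorem 2). It then expands the number of completed tours in first passage probabilities and splits the run into two phases (the seven parts of Theorem 3). Theorem 4 combines these results. For general chains, Theorem 5 derives the distribution of the counts again, and Theorem 6 is stated with its proof omitted.

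The present paper proves the general theorem directly and in a stronger form. The proof needs neither the induction on variances, nor the first passage expansion, nor the two phases. Beyond the finiteness of mean hitting times in a finite irreducible chain, it uses only the Markov property and the additivity of variance for uncorrelated terms.

The devices involved are known. The rounding property of rotation sampling is Fishman's, and is rederived here. The inequality for a maximum of dependent variables is that of Lai and Robbins (1976). Recentering by the solution of the first-step equations is the classical martingale construction for Markov chains; see Henderson and Glynn (2002) for its use in simulation. The closest arguments are those of Holroyd and Propp (2010), who telescope such solutions to bound the error of deterministic rotor walks, and Shiraga (2018), who treats the errors of a stratified token-moving scheme as martingale differences. Related work includes the variance decomposition for weighted ensembles in Aristoff (2022) and the analyses of sorted parallel chains in L'Ecuyer, Lécot and Tuffin (2008) and Du, Dick, Pan and Zhu (2026). The contribution here is to show that these elementary devices suffice for Fishman's theorem and yield its sharp form.

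Section 1 defines the model. Section 2 defines rotation sampling and states the main result, Theorem 1. Section 3 shows by an example that its orders cannot be improved, and Section 4 lists questions that it leaves open. All proofs are in the Appendix.

## 1. The Finite State Model

Let $X_0,X_1,\ldots$ be an irreducible Markov chain on $\{0,1,\ldots,n\}$, $n\ge1$, with transition probabilities $p_{ij}$. Aperiodicity is not required, and $p_{00}$ may be positive. A jump from $i$ to $j$ earns a fixed real reward $A_{ij}$. Define

$$T=\min\{\ell\ge1: X_\ell=0\},\qquad W=\sum_{\ell=1}^{T}A_{X_{\ell-1}X_\ell}.$$

When $X_0=0$, the path $X_0,\ldots,X_T$ is called a *tour*. With a subscript marking the initial state, put

$$\tau=\max_{0\le i\le n}E_iT,\qquad \mu_i=E_iW,\qquad \omega=E_0T,\qquad \sigma^2=\operatorname{var}_0W .$$

Since the chain is finite and irreducible, $\tau$ is finite, and hence so is each $\mu_i$. The quantity to be estimated is $\mu=\mu_0$.

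Serial simulation generates $k$ independent tours. Its estimator $R_k$ is their average reward and its cost $S_k$ is their total length, so that

$$E\,S_k=k\omega,\qquad \operatorname{var}R_k=\sigma^2/k. \tag{1}$$

### Parallel Simulation

In a parallel simulation, $k$ numbered replications leave state $0$ together and advance one transition at a time. Each remains *active* until its first return to $0$. Let $K_{i\ell}$ be the number of active replications in state $i$ after $\ell$ transitions, and let $K_{ij,\ell+1}$ be the number of these that move next to $j$. In particular, $K_{00}=k$ and $K_{0\ell}=0$ for $\ell\ge1$.

## 2. Rotation Sampling in Parallel Simulation

For each $i$, partition $[0,1)$ into intervals $[a_{ij},b_{ij})$ of lengths $p_{ij}$, $j=0,\ldots,n$. Let $\{U_{i\ell}:0\le i\le n,\ \ell\ge0\}$ be independent and uniform on $[0,1)$. On transition $\ell+1$, the $m$th of the $K_{i\ell}$ active replications in state $i$ moves to $j$ if

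$$\Big(U_{i\ell}+\frac{m-1}{K_{i\ell}}\Big)\bmod 1\ \in\ [a_{ij},b_{ij}). \tag{2}$$

The *absorption time* $T_k'$ is the first $\ell$ at which no replication is active. The estimator is the average reward

$$R_k'=\frac1k\sum_{\ell\ge0}\sum_{i,j}A_{ij}K_{ij,\ell+1}.$$

Only the counts need be stored, and formula (A.1) gives each in a fixed number of arithmetic operations. Let $s_i$ be the number of states $j$ with $p_{ij}>0$, and let $s=\sum_i s_i$. We measure cost by

$$S_k'=\sum_{\ell\ge0}\sum_i s_i\,\mathbf 1\{K_{i\ell}>0\}.$$

Fishman charges each occupied state $i\neq0$ one unit in the nearest neighbor model and $s_i$ units in the general model. Both of his costs lie between $T_k'-1$ and $S_k'$, so Theorem 1 applies to them as well.

Let $c>0$ be the price of a unit of parallel cost relative to a unit of serial cost. As in Fishman's Theorem 4, the relative cost of serial simulation with $k_1$ tours is

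$$V(R_{k_1},R_k')=\frac{E\,S_{k_1}\cdot\operatorname{var}R_{k_1}}{c\,E\,S_k'\cdot\operatorname{var}R_k'}. \tag{3}$$

This comparison presupposes $\sigma^2>0$, since otherwise one tour gives $\mu$ exactly. We set $V=\infty$ if $\operatorname{var}R_k'=0$.

Finally, define the *recentered rewards* and two constants:

$$d_{ij}=A_{ij}+\mu_j\mathbf 1\{j\ne0\}-\mu_i,\qquad C=\sum_{i,j:\,p_{ij}>0}|d_{ij}|,\qquad L_k=\tau\ln k+\tau+1. \tag{4}$$

These enter the analysis only. The simulation does not use them.

**Theorem 1.** For a finite irreducible chain simulated according to (2), and every $k\ge1$:

(i) $E\,T_k'\le L_k$.

(ii) $E\,R_k'=\mu$ and $\operatorname{var}R_k'\le C^2L_k/k^2$.

(iii) $E\,S_k'\le sL_k$.

(iv) If $\sigma^2>0$, then for every $k_1\ge1$

$$V(R_{k_1},R_k')\ \ge\ \frac{\omega\sigma^2}{c\,s\,C^2}\cdot\frac{k^2}{L_k^2},$$

and $\operatorname{var}R_{k_1}\le\operatorname{var}R_k'$ requires $k_1\ge\sigma^2k^2/(C^2L_k)$.

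The proof is in the Appendix.

For a fixed chain, $L_k=O(\ln k)$. Parts (i) and (iii) are thus the corresponding parts of Fishman's Theorem 6, while parts (ii) and (iv) improve on his by a factor of $\ln k$. His Theorem 4 is the nearest neighbor case. The last assertion of (iv) includes his statement that, at high accuracy, fewer parallel tours than serial tours are needed.

The simplification and the improvement both come from (4). The rewards collected on different transitions are correlated, because a rounding error made on one transition affects all later counts. The recentered rewards charge the whole expected future effect of an error to the transition on which it occurs. What remains is a sum of bounded uncorrelated terms, one per transition, and the propagation of errors never has to be followed.

Fishman sometimes uses the symbol $O$ for lower bounds also. If his assertion $E\,T_k'=O(\ln k)$ is read as an exact order, the next result supplies the other half for every chain for which it is true.

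**Theorem 2.** In the setting of Theorem 1, let $q$ be the smallest positive $p_{ij}$.

(i) If some cycle of positive probability avoids state $0$, then $q<1$ and, with probability one,
$$T_k'\ge\frac{\ln\big(k(1-q)\big)}{\ln(1/q)}.$$

(ii) Otherwise $T_k'\le n+1$ with probability one.

The proof is in the Appendix.

## 3. An Illustration

Take the M/M/1 queue with capacity one and traffic intensity $1/2$, one of the models that Fishman simulates. Its chain has

$$p_{01}=1,\qquad p_{10}=2/3,\qquad p_{11}=1/3. \tag{5}$$

Let every reward equal $1$, so that $W=T$, $\mu=5/2$ and $\sigma^2=3/4$. Here the proof of Theorem 1 gives the variance exactly.

**Theorem 3.** For the chain (5) with unit rewards, let $\varphi(x)=\min\{1,\operatorname{dist}(x,3\mathbb Z)\}$.

(i) For every $k\ge1$, $\ k^2\operatorname{var}R_k'=\frac12\sum_{\ell\ge0}\varphi(k/3^\ell)$.

(ii) If $k=(3^m-1)/2$ with $m\ge1$, then $m/2\le k^2\operatorname{var}R_k'\le m/2+3/8$.

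(iii) If $k=3^m$ with $m\ge0$, then $k^2\operatorname{var}R_k'=3/4$.

The proof is in the Appendix.

Along the sequence in (ii), the variance has exact order $\ln k/k^2$. By Theorems 1 and 2 the mean cost has exact order $\ln k$, so $V$ has exact order $k^2/(\ln k)^2$. None of the four orders in Theorem 1 can therefore be improved in general. Part (iii) shows that particular values of $k$ can do better.

Table 1 compares the exact variance ratios from (i) with the simulated ratios in Fishman's Table 2. His figures come from 1000 runs and concern an estimator of the mean number in the system. That estimator is a smooth function of the average tour length, so only approximate agreement is expected.

**Table 1. Ratio of Serial to Parallel Variance for the Chain (5)**

| $k$ | 2 | 4 | 8 | 16 | 32 | 64 | 128 | 256 |
|---|---|---|---|---|---|---|---|---|
| Theorem 3(i) | 1.50 | 2.25 | 4.50 | 6.75 | 11.57 | 23.14 | 36.68 | 74.29 |
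| Fishman (1981) | 1.38 | 2.20 | 4.09 | 6.80 | 10.43 | 26.21 | 34.40 | 73.19 |

## 4. Unresolved Issues

### Variance Estimation

Identity (A.4) makes $k^{-2}\sum_\ell D_\ell^2$ an unbiased estimator of $\operatorname{var}R_k'$. However, the terms $D_\ell$ involve the unknown $\mu_i$. The present results therefore do not settle Fishman's problem of estimating the variance from a single run.

### Infinite State Space

On a countable state space the constants $\tau$, $C$ and $s$ need not be finite. Fishman (1983b) obtains bounds with higher powers of $\ln k$ for chains of band type. Whether recentering lowers those powers is not addressed here.

## APPENDIX

### Proof of Theorem 1

Let $\mathcal F_\ell$ be generated by the $U_{it}$ with $t<\ell$. It determines the first $\ell$ transitions of every replication. Given $\mathcal F_\ell$, each point in (2) is a fixed rotation of a uniform variable and so is uniform. Hence an active replication in state $i$ moves to $j$ with conditional probability $p_{ij}$, and each replication has the law of a tour.

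Write $K=K_{i\ell}$ and $U=U_{i\ell}$. Multiplied by $K$, the points in (2) are the points of $KU+\mathbb Z$ in $[0,K)$. Counting those in $[Ka_{ij},Kb_{ij})$ gives

$$K_{ij,\ell+1}=\lceil K(b_{ij}-U)\rceil-\lceil K(a_{ij}-U)\rceil. \tag{A.1}$$

By the first paragraph and (A.1) respectively, the rounding errors $e_{ij\ell}=K_{ij,\ell+1}-K_{i\ell}\,p_{ij}$ satisfy

$$E(e_{ij\ell}\mid\mathcal F_\ell)=0,\qquad |e_{ij\ell}|<1. \tag{A.2}$$

They vanish when $K_{i\ell}\,p_{ij}=0$.

*Part (i).* For integers $t\ge0$ let $g_t=E_0(T-t)^+$. The Markov property at time $t$ gives

$$g_t\le\tau\operatorname{pr}_0(T>t)=\tau(g_t-g_{t+1}).$$

Thus $g_{t+1}\le(1-1/\tau)g_t$, and since $g_0\le\tau$, we have $g_t\le\tau e^{-t/\tau}$. If $T^{(1)},\ldots,T^{(k)}$ are the lengths of the $k$ tours, then

$$T_k'=\max_m T^{(m)}\le t+\sum_{m=1}^k\big(T^{(m)}-t\big)^+ .$$

Therefore $E\,T_k'\le t+k\tau e^{-t/\tau}$, and $t=\lceil\tau\ln k\rceil$ gives (i).

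*Part (ii).* Conditioning on the first jump gives $\mu_i=\sum_jp_{ij}(A_{ij}+\mu_j\mathbf 1\{j\neq0\})$, that is, $\sum_jp_{ij}d_{ij}=0$. Along a tour the recentered rewards telescope:

$$\sum_{\ell=1}^Td_{X_{\ell-1}X_\ell}=W+\sum_{\ell=1}^{T-1}\mu_{X_\ell}-\sum_{\ell=0}^{T-1}\mu_{X_\ell}=W-\mu .$$

Summing over the $k$ tours gives

$$k(R_k'-\mu)=\sum_{\ell\ge0}D_\ell,\qquad D_\ell=\sum_{i,j}d_{ij}K_{ij,\ell+1}=\sum_{i,j}d_{ij}\,e_{ij\ell}, \tag{A.3}$$

where the last equality uses $\sum_jp_{ij}d_{ij}=0$.

By (A.2), $E(D_\ell\mid\mathcal F_\ell)=0$ and $|D_\ell|\le C\,\mathbf 1\{T_k'>\ell\}$. Since $D_\ell$ is $\mathcal F_{\ell+1}$-measurable, the $D_\ell$ have mean zero and are uncorrelated. Also $\sum_\ell E\,D_\ell^2\le C^2E\,T_k'<\infty$. The series in (A.3) thus converges in mean square as well as almost surely. It follows that $E\,R_k'=\mu$ and

$$k^2\operatorname{var}R_k'=\sum_{\ell\ge0}E\,D_\ell^2\le C^2E\,T_k'\le C^2L_k. \tag{A.4}$$

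*Part (iii).* Each transition costs at most $s$, so $S_k'\le sT_k'$. Apply (i).

*Part (iv).* Part (ii) with $k=1$ gives $\sigma^2\le C^2L_1$, so $\sigma^2$ is finite and $C>0$. Substituting (1), (ii) and (iii) into (3) gives the first assertion. The second follows from $\sigma^2/k_1\le\operatorname{var}R_k'\le C^2L_k/k^2$. ∎

### Proof of Theorem 2

If $q=1$, the irreducible chain is a single deterministic cycle through $0$. So $q<1$ in case (i). Follow a shortest path from $0$ to the given cycle and then go around the cycle forever. This gives states $i_0=0,i_1,i_2,\ldots$ with $i_\ell\neq0$ for $\ell\ge1$ and $p_{i_\ell i_{\ell+1}}\ge q$.

Put $x_\ell=K_{i_\ell,\ell}$. Then $x_0=k$, and (A.2) gives $x_{\ell+1}\ge qx_\ell-1$. Hence

$$x_\ell\ge kq^\ell-\frac1{1-q}.$$

At $\ell=T_k'$ the left side is zero, which proves (i). In case (ii) no tour can repeat a nonzero state, so every tour has length at most $n+1$. ∎

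### Proof of Theorem 3

Here $\mu_1=3/2$, so $d_{01}=0$, $d_{10}=-1/2$ and $d_{11}=1$. Put $Z_\ell=K_{1,\ell+1}$. Then $Z_0=k$, $D_0=0$ and

$$D_{\ell+1}=Z_{\ell+1}-\tfrac12(Z_\ell-Z_{\ell+1})=\tfrac32\big(Z_{\ell+1}-Z_\ell/3\big).$$

By (A.2), given $\mathcal F_{\ell+1}$, the variable $Z_{\ell+1}$ has mean $Z_\ell/3$ and equals $\lfloor Z_\ell/3\rfloor$ or $\lceil Z_\ell/3\rceil$. Its conditional variance is therefore $0$ if $3$ divides $Z_\ell$, and $2/9$ otherwise. Thus $E\,D_{\ell+1}^2=\frac12E\,\varphi(Z_\ell)$.

By induction, $E\,Z_\ell=k/3^\ell$ and $\lfloor k/3^\ell\rfloor\le Z_\ell\le\lceil k/3^\ell\rceil$. Since $\varphi$ is linear between consecutive integers, $E\,\varphi(Z_\ell)=\varphi(k/3^\ell)$. The equality in (A.4) now gives (i).

If $k=(3^m-1)/2$, all $m$ ternary digits of $k$ equal $1$. For $\ell<m$ the number $k/3^\ell$ then lies in $[1,2)$ modulo $3$, so $\varphi(k/3^\ell)=1$. The remaining terms sum to $\sum_{\ell\ge m}k/3^\ell<3/4$. This proves (ii).

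If $k=3^m$, the terms with $\ell<m$ vanish and the others sum to $3/2$. This proves (iii). ∎
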